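# Only Triangular Scalings Give a Well-Posed Local Selection of Quantum Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Schrödinger bridge rescales a reference channel so that it sends one prescribed state to another. The constraints leave one unitary free at each end. Several ways of fixing these unitaries have been proposed, among them the inference-consistent choice that Aw and Sidajaya derived from prior hacking. We consider all *local selections*, in which each unitary is a continuous, scale-invariant function of the potential arriving at its end and otherwise depends only on the marginal there. For positivity improving channels and full-rank marginals, ranging over all finite dimensions, we prove that four properties of a local selection are equivalent:

- its bridge is always unique;
- one of its bridges can be chosen continuously in the channel;
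- some continuous convex cost is minimised only at its bridges;
- up to fixed unitaries, its scalings are block triangular in the ordered eigenbases of the marginals.

No smoothness or symmetry is assumed. In particular, neither the inference-consistent nor the Hermitian bridges arise from minimising a continuous convex divergence. The proof rests on a rigidity theorem for prior hacking with two hypotheses.

## I. Introduction

An agent who has settled on a conclusion in advance can usually find a prior that justifies it. In classical probability, when all transitions are possible, there is only one such prior. That uniqueness is what allows us to speak of *the* Schrödinger bridge between two distributions, since Aw and Sidajaya [1] have shown that hacking a prior and building a bridge are the same problem.

Quantum bridges, as formulated by Georgiou and Pavon [2], come in a continuum, so a selection has to be made. Georgiou and Pavon proposed Hermitian scalings. Aw and Sidajaya proposed the scalings for which the Petz inverse [3] of the bridge agrees with the hacked Petz inverse of the reference channel. Their condition determines the bridge once a hacked prior is given. Both works leave open whether the resulting equations have a unique solution, and whether the bridges solve an optimisation problem.

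We treat these questions for all local selections at once. Section II defines this class, which contains both proposals. Section III studies prior hacking with two hypotheses. Among the update rules that local selections induce, we show that only the triangular ones never lower a posterior when the prior odds are multiplied by a sufficiently large factor (Theorem 1).

Section IV contains our main result. A local selection gives unique bridges, permits a continuous choice of bridge, or arises from a continuous convex cost, for all marginals, exactly when it is triangular (Theorem 3). Any other local selection has solutions that are arbitrarily far apart (Theorem 4). No triangular selection uses the same relation between potentials and marginal at both ends, as the inference-consistent one does (Corollary 1). Section V discusses the scope of these results.

The closest earlier work is as follows. For maximally mixed marginals the problem was solved by Gurvits [4] and, through a contraction argument, by Georgiou and Pavon [2]. Friedland [5] proved existence for general marginals, and uniqueness for one selection when the marginals are close enough to maximally mixed. Triangular scalings are due to Franks [6], who characterised their existence and gave a capacity function and an algorithm for them. The principal minors behind them also appear in Keyl's rate function for state estimation [7]. Our contribution is the converse, that no other local selection is well-posed.

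Theorem 1 also has a geometric ancestor. On a Hadamard manifold, the convex $C^1$ functions with unit gradient are the Busemann functions [8]. Here no such function is given, and monotonicity is available only in special directions and at large distances, so a different proof is needed.

## II. Quantum Setting

### A. The Bridge Formalism

Let $\mathbb P_d$ be the set of positive definite $d\times d$ matrices. The Hilbert distance $d_H(X,Y)$ is the logarithm of the ratio between the largest and smallest eigenvalues of $Y^{-1}X$. It is a complete metric on the rays of $\mathbb P_d$.

A *problem* is a triple $(\mathcal E,\rho,\omega)$. Here $\rho$ and $\omega$ are full-rank states, whose dimensions may differ. The map $\mathcal E$ is a channel (completely positive and trace preserving) that is *positivity improving*: it sends every state to a full-rank state. Its adjoint $\mathcal E^\dagger$ is then positivity improving too.

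Following [1, 2], a *bridge* is a map
$$\mathcal F[X]=\beta\,\mathcal E[\alpha^{-1}X\alpha^{-\dagger}]\,\beta^\dagger, \tag{1}$$
whose invertible *scalings* $\alpha,\beta$ and *potentials* $\xi,\Xi$ satisfy
$$\rho=\alpha\xi\alpha^\dagger,\qquad \mathcal E^\dagger[\Xi]=\alpha^\dagger\alpha,\qquad \omega=\beta\,\mathcal E[\xi]\,\beta^\dagger,\qquad \Xi=\beta^\dagger\beta. \tag{2}$$
These constraints make $\mathcal F$ a channel with $\mathcal F[\rho]=\omega$.

### B. Local Selections & Quotients

Write $N=\mathcal E^\dagger[\Xi]$ and $\sigma=\mathcal E[\xi]$ for the potentials arriving at the input and the output. The two middle constraints of Eq. (2) say that
$$\alpha=UN^{1/2},\qquad \beta=\omega^{1/2}V\sigma^{-1/2}$$
for some unitaries $U$ and $V$.

A **local selection** prescribes $U=U_\rho(N)$ and $V=V_\omega(\sigma)$, for all full-rank marginals in all dimensions. We require only that $U_\rho$ and $V_\omega$ be continuous functions of their arguments, unchanged when the argument is multiplied by a positive number. Their dependence on the marginal is arbitrary. A bridge whose scalings obey the prescription is *admitted* by the selection.

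The remaining constraints become the Schrödinger system
$$\xi=G^{\rm in}_\rho(\mathcal E^\dagger[\Xi]),\qquad \Xi=G^{\rm out}_\omega(\mathcal E[\xi]), \tag{3}$$
where
$$G^{\rm in}_\rho(N)=N^{-1/2}U^\dagger\rho\,UN^{-1/2},\qquad G^{\rm out}_\omega(\sigma)=\sigma^{-1/2}V^\dagger\omega V\sigma^{-1/2}.$$
Replacing $(\xi,\Xi)$ by $(c\xi,\Xi/c)$ does not change the bridge, and we identify such solutions.

Both maps in Eq. (3) replace the elementwise division of classical matrix scaling. We call $G:\mathbb P_d\to\mathbb P_d$ a **quotient** if:

- $G$ is continuous and $G(c\sigma)=G(\sigma)/c$ for $c>0$;
- the eigenvalues of $\sigma G(\sigma)$ form a fixed probability vector $\lambda_1\ge\dots\ge\lambda_d>0$.

For $G^{\rm in}_\mu$ and $G^{\rm out}_\mu$ this vector is the spectrum of $\mu$. For $\mu=I/d$, the only quotient is $\sigma^{-1}/d$.

Every local selection admits a bridge for every problem, by Friedland's argument [5]. Indeed, put
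$$\Phi=G^{\rm in}_\rho\circ\mathcal E^\dagger\circ G^{\rm out}_\omega\circ\mathcal E .$$
This map is continuous on the whole set of states. Brouwer's theorem gives a state $\xi$ with $\Phi(\xi)=c\xi$ for some $c>0$. With $\Xi=G^{\rm out}_\omega(\mathcal E[\xi])$, we find
$$1=\operatorname{Tr}\big[\Phi(\xi)\,\mathcal E^\dagger[\Xi]\big]=c\operatorname{Tr}\big[\mathcal E[\xi]\,\Xi\big]=c .$$
Thus the solutions of Eq. (3) are exactly the fixed rays of $\Phi$.

### C. Triangular Quotients

Let $\nu$ be a full-rank state, written in an eigenbasis with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\lambda_{d+1}=0$. Let $P_k$ project onto the first $k$ basis vectors. Let $\sigma=LL^\dagger$ be the Cholesky factorisation, with $L$ lower triangular. Define
$$\nu\oslash\sigma=L^{-\dagger}\nu L^{-1}=\sum_{k=1}^d(\lambda_k-\lambda_{k+1})\,(P_k\sigma P_k)^{-1}, \tag{4}$$
with each inverse taken on the range of $P_k$. The two expressions agree because $L^{-\dagger}P_kL^{-1}=(P_k\sigma P_k)^{-1}$. The second shows that the choice of ordered eigenbasis is irrelevant.

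A quotient is **triangular** if it has the form $\sigma\mapsto\nu\oslash\sigma$. A selection is triangular if all its quotients are.

There is a useful reformulation. The operator $\sigma G(\sigma)$ is self-adjoint for the inner product
$$\langle u,v\rangle_\sigma=u^\dagger\sigma^{-1}v .$$
For each $k<d$ with $\lambda_k>\lambda_{k+1}$, call the sum of its eigenspaces for $\lambda_{k+1},\dots,\lambda_d$ a *low subspace*. Given the inner product, a self-adjoint operator is determined by its eigenvalues and its low subspaces. The operator $\sigma(\nu\oslash\sigma)=L\nu L^{-1}$ has the same low subspaces as $\nu$. Hence:

> A quotient is triangular exactly when the low subspaces of $\sigma G(\sigma)$ do not depend on $\sigma$. In that case $\nu=G(I)$.

At the output, $\sigma G(\sigma)=\beta^{-1}\omega\beta$. Triangularity therefore means that $\beta V_0^\dagger$ is block lower triangular in the ordered eigenspaces of $\omega$, for a fixed unitary $V_0$. At the input, it means that $\alpha U_0^\dagger$ is block upper triangular in the ordered eigenspaces of $\rho$, for a fixed unitary $U_0$. These are the scalings of [6].

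The *Petz quotient* $\sigma^{-1/2}\mu\,\sigma^{-1/2}$ is not triangular unless $\mu$ is maximally mixed, since its low subspaces are those of $\mu$ moved by $\sigma^{1/2}$. It occurs in each of the following selections.

- The inference-consistent selection [1] has $\alpha=\rho^{1/2}\xi^{-1/2}$ and $V=I$. Here $\xi^{1/2}$ is the positive solution of $\xi^{1/2}N\xi^{1/2}=\rho$. After normalisation, $\xi$ is the hacked prior.
- The Hermitian selection [2] has $U=I$ and $\beta>0$.
- Friedland's fixed-point equation [5] has $U=V=I$.

## III. Prior Hacking with Two Hypotheses

### A. The Key Theorem for Prior Hacking

Suppose two hypotheses predict the states $A$ and $B$, with prior odds $t:1$. An output quotient $G$ for the evidence $\omega$ assigns to the first hypothesis the posterior probability
$$f_{A,B}(t)=t\operatorname{Tr}[A\,G(tA+B)]. \tag{5}$$
The Petz map, its rotations [9], and the minimum change update of Bai, Buscemi and Scarani [10] all give posteriors of this form. We allow unnormalised $A,B\in\mathbb P_d$, which only rescales $t$.

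The posterior odds are
$$\frac{f_{A,B}(t)}{1-f_{A,B}(t)}=t\,\frac{\operatorname{Tr}[A\,G(tA+B)]}{\operatorname{Tr}[B\,G(tA+B)]}.$$
The last ratio is bounded above and away from zero. So $f_{A,B}$ tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$, and every conclusion in $(0,1)$ can be hacked.

**Theorem 1.** *For a quotient $G$, the following are equivalent:*

1. *For all $A,B\in\mathbb P_d$, each conclusion $r\in(0,1)$ has exactly one hacked prior, that is, one solution of $f_{A,B}(t)=r$.*
2. *There is $K>1$ such that $f_{A,B}(t)\le f_{A,B}(t')$ for all $A,B\in\mathbb P_d$ and all $t'\ge Kt>0$.*
3. *$G$ is triangular.*

*Proof.* Under statement 1, each $f_{A,B}$ is continuous and injective. Its limits force it to increase, which gives statement 2.

Under statement 3, insert Eq. (4) into Eq. (5). Simultaneous diagonalisation of $P_kAP_k$ and $P_kBP_k$ by congruence expresses $f_{A,B}$ as a positive combination of functions $t/(t+c)$ with $c>0$. It is therefore strictly increasing, which gives statement 1.

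The implication from 2 to 3 is proved in Appendix A. ∎

Statement 2 is a weak demand, since it allows any behaviour when the odds change by less than a factor $K$. Even so, every non-triangular quotient violates it for every $K$.

### B. A Notable Qubit Case

For rules that are affine in the evidence, the failure can be seen explicitly. The next statement also covers averages of rotated Petz maps, which need not come from quotients.

**Theorem 2.** *For qubit states $\sigma>0$ and $\omega$, let $\Gamma(\sigma,\omega)\ge0$ be affine in $\omega$, with $\operatorname{Tr}[\sigma\Gamma]=1$, and with $\Gamma=\omega\sigma^{-1}$ whenever $\omega$ and $\sigma$ commute. Put*
$$|\psi_\pm\rangle=\cos\theta|0\rangle\pm\sin\theta|1\rangle,\qquad \sigma_\pm=(1-\theta^3)|\psi_\pm\rangle\langle\psi_\pm|+\theta^3I/2 .$$
*For a prior $\gamma\in(0,1)$, let $\sigma=\gamma\sigma_++(1-\gamma)\sigma_-$ and $p(\omega)=\gamma\operatorname{Tr}[\sigma_+\Gamma(\sigma,\omega)]$. Then $p(|1\rangle\langle1|)\to1-\gamma$ as $\theta\downarrow0$.*

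*Proof.* The vector $|v\rangle=-\sin a|0\rangle+\cos a|1\rangle$, with $\tan2a=(2\gamma-1)\tan2\theta$ and $|a|\le\theta$, is an eigenvector of $\sigma$. For the evidence $|v\rangle\langle v|$ the commuting formula applies. It gives the posterior odds
$$\frac{\gamma}{1-\gamma}\cdot\frac{\sin^2(\theta-a)+O(\theta^3)}{\sin^2(\theta+a)+O(\theta^3)} .$$
Since $a/\theta\to2\gamma-1$, these odds tend to $(1-\gamma)/\gamma$.

The function $p$ is affine with values in $[0,1]$. Replacing $|v\rangle$ by $|1\rangle$ thus changes it by at most their trace distance $|\sin a|$, which tends to zero. ∎

In this experiment an agent who starts out 99% sure of a hypothesis ends up about 99% sure of the alternative, whichever hypothesis it was.

## IV. Quantum Schrödinger Bridges & Well-Posedness

### A. The Classification

For fixed marginals, a *cost* is a jointly continuous real function $C(\mathcal F,\mathcal E)$. Its first argument ranges over all channels with $\mathcal F[\rho]=\omega$. Its second ranges over the channels with positive definite Choi matrix, all of which are positivity improving. The cost may depend on the marginals in any way.

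**Theorem 3.** *For a local selection, the following are equivalent:*

1. *Every problem has exactly one admitted bridge.*
2. *For every pair of full-rank marginals, an admitted bridge can be chosen as a continuous function of the positivity improving channel $\mathcal E$.*
3. *For every pair of full-rank marginals there is a cost, convex in $\mathcal F$, such that every minimiser of $C(\cdot,\mathcal E)$ is an admitted bridge for $\mathcal E$.*
4. *The selection is triangular.*

The necessity of statement 4 follows from a more precise result, which concerns one marginal at a time.

**Theorem 4.** *Suppose a local selection has a non-triangular quotient at one end, for a marginal $\mu$. Let $R>0$. There is a dimension $n$ for which the following hold, with $\mu$ at that end and $I/n$ at the other.*

*(a) Some positivity improving channel has at least three distinct admitted bridges. For two of them, the potentials at the maximally mixed end are at Hilbert distance greater than $R$.*

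*(b) On the channels with positive definite Choi matrix, there is no assignment $\mathcal E\mapsto Z(\mathcal E)$ with closed graph in which each $Z(\mathcal E)$ is a nonempty connected set of admitted bridges.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Suppose the selection is not triangular. Theorem 4(a) rules out statement 1. Theorem 4(b), applied to one-point sets, rules out statement 2. The minimisers of a convex cost form a nonempty convex set, and joint continuity gives these sets a closed graph. So Theorem 4(b) also rules out statement 3.

Now suppose the selection is triangular. The contraction argument of [2] then applies to all marginals. By Eq. (4), a triangular quotient reverses the matrix order and is homogeneous of degree $-1$. It therefore does not increase $d_H$. Birkhoff's theorem [11] states that a positivity improving linear map contracts $d_H$ by the factor $\kappa=\tanh(\Delta/4)<1$, where $\Delta$ is the Hilbert diameter of its image. Hence
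$$d_H(\Phi(\xi),\Phi(\xi'))\le\kappa(\mathcal E)\,\kappa(\mathcal E^\dagger)\,d_H(\xi,\xi'). \tag{6}$$
There is exactly one fixed ray, which proves statement 1.

The normalised fixed point takes values in a compact set and has a closed graph as a function of $\mathcal E$. It is thus continuous, and so is the bridge $\mathcal F_{\mathcal E}$. This proves statement 2. For statement 3, take the squared Hilbert–Schmidt distance between the Choi matrices of $\mathcal F$ and $\mathcal F_{\mathcal E}$. ∎

The cost in this last step is artificial. The natural variational description of triangular scalings is Franks's capacity [6]. The content of statement 3 lies in what it excludes.

Aw and Sidajaya asked for an optimisation problem solved by their bridge. They examined the Umegaki and Belavkin–Staszewski relative entropies and the fidelity between states over time [1]. Theorem 3 shows that every continuous convex cost fails for some marginals, both for their selection and for the Hermitian one. By Theorem 4(b), a nonconvex cost also fails if its minimiser is always unique.

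#### Obtaining the Bridge

**Algorithm 1.** *For a triangular selection, let $\rho'=G^{\rm in}_\rho(I)$ and $\omega'=G^{\rm out}_\omega(I)$. Starting from any $\xi_0>0$, iterate*
$$\xi_{i+1}=\rho'\oslash\mathcal E^\dagger\big[\omega'\oslash\mathcal E[\xi_i]\big].$$

By Eq. (6), the rays of the iterates converge geometrically to the unique solution. If the quotients reduce to ordinary division on arguments that commute with the marginal, then $\rho'=\rho$ and $\omega'=\omega$. With that normalisation, all well-posed local selections share a single Schrödinger system.

### B. Connection to Inference Consistency

The inference-consistent selection uses one relation at both ends:
$$\omega=\sigma^{1/2}\,\Xi\,\sigma^{1/2},\qquad \rho=\xi^{1/2}N\xi^{1/2}.$$
This is why its Bayes rule returns the evidence when the channel is the identity. It also allows a bridge for a two-step process to be cut at an intermediate marginal.

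One might try to keep these features while replacing the Petz relation by another. In terms of quotients, using the same relation at both ends means that $G^{\rm in}_\mu$ and $G^{\rm out}_\mu$ are mutually inverse.

**Corollary 1.** *Suppose a local selection satisfies $G^{\rm in}_\mu\circ G^{\rm out}_\mu=\mathrm{id}$ for some full-rank $\mu$ that is not maximally mixed. Then it has none of the properties in Theorem 3.*

*Proof.* Suppose $G^{\rm out}_\mu=\nu\oslash(\cdot)$ and $G^{\rm in}_\mu=\nu'\oslash(\cdot)$. For $\sigma>0$, put $\Xi=\nu\oslash\sigma$ and $T=\sigma\Xi$. Then $T^\dagger=\Xi(\nu'\oslash\Xi)$. Thus $T$ has the low subspaces of $\nu$, and $T^\dagger$ has those of $\nu'$. Taking $\sigma=I$ gives $\nu=\nu'$.

For every $\sigma$, both $T$ and $T^\dagger$ are now lower triangular with diagonal $\nu$. Hence $T=\nu$, and $\sigma^{-1}\nu=\Xi$ is Hermitian for every $\sigma$. This forces $\nu$, and therefore $\mu$, to be maximally mixed. ∎

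#### An Aside on Arbitrary Sets of Scalings

If reference maps may fail to preserve the trace, as is usual in operator scaling, the functional form of a selection need not be assumed.

**Corollary 2.** *For each full-rank state $\mu$, let $\mathcal A_\mu$ and $\mathcal B_\mu$ be closed subsets of the group of invertible matrices, invariant under positive scalars. Suppose that, for all full-rank marginals and all positivity improving completely positive maps, Eq. (2) has a solution with $\alpha\in\mathcal A_\rho$ and $\beta\in\mathcal B_\omega$, and that the potentials of such solutions are unique up to scale. Then each $\mathcal A_\mu$ (respectively $\mathcal B_\mu$) consists of block upper (respectively lower) triangular matrices times a fixed unitary, as in Section II C.*

*Proof.* Take $\mathcal E[X]=\operatorname{Tr}[NX]\,\sigma$, with $N,\sigma>0$, and normalise $\operatorname{Tr}[N\xi]=1$. Eq. (2) decouples into $\alpha^\dagger\alpha=N$ and $\beta\sigma\beta^\dagger=\omega$. By hypothesis these equations can be solved in the given sets, and they determine $\xi$ from $N$ and $\Xi$ from $\sigma$.

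The two resulting functions are continuous, because the sets are closed and the unitary group is compact. They are therefore quotients. If one were not triangular, Appendix B would produce three different solutions of Eq. (3), since its construction of the potentials uses only the quotients. ∎

## V. Concluding Discussion

#### Bayes' Rule & the Choice of a Bridge

Classically, one bridge is at once unique, stable, optimal and consistent with Bayesian inference. For local selections of quantum bridges, the first three properties are equivalent and force triangular scalings. The fourth, in the form of Corollary 1, is incompatible with them.

The Petz map is the only retrodiction assignment that is involutive, respects sequential and parallel composition, and inverts unitaries [12]. Those axioms do not compare the conclusions reached from different priors. Prior hacking makes that comparison, and Theorems 1 and 2 show that it selects a different rule.

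#### Avenues for Future Work

Our classification concerns local selections, tested against all marginals at the opposite end. It does not classify prescriptions that couple the two ends, or prescriptions tailored to one pair of marginals. The result on optimisation concerns minimisers, so it leaves room for a nonconvex functional with the inference-consistent bridges among its critical points. Finally, a non-triangular iteration cannot always have a limit independent of its starting point, but we do not address whether it converges to some solution.

## References

1. C. C. Aw and P. Sidajaya, *Schrödinger bridges via the hacking of Bayesian priors in classical and quantum regimes*, arXiv:2603.18665 (2026).
2. T. T. Georgiou and M. Pavon, *Positive contraction mappings for classical and quantum Schrödinger systems*, J. Math. Phys. **56**, 033301 (2015).
3. D. Petz, *Sufficiency of channels over von Neumann algebras*, Q. J. Math. **39**, 97 (1988).
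4. L. Gurvits, *Classical complexity and quantum entanglement*, J. Comput. Syst. Sci. **69**, 448 (2004).
5. S. Friedland, *On Schrödinger's bridge problem*, Sb. Math. **208**, 1705 (2017); arXiv:1608.05862.
6. C. Franks, *Operator scaling with specified marginals*, Proc. STOC (2018); arXiv:1801.01412.
7. M. Keyl, *Quantum state estimation and large deviations*, Rev. Math. Phys. **18**, 19 (2006).
8. W. Ballmann, M. Gromov and V. Schroeder, *Manifolds of Nonpositive Curvature* (Birkhäuser, 1985).
9. M. M. Wilde, *Recoverability in quantum information theory*, Proc. R. Soc. A **471**, 20150338 (2015).
10. G. Bai, F. Buscemi and V. Scarani, *Quantum Bayes' rule and Petz transpose map from the minimum change principle*, Phys. Rev. Lett. **135**, 090203 (2025).
11. G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. **85**, 219 (1957).
12. J. Surace, C. Li and F. Buscemi, *Inevitability of the Petz transpose map*, arXiv:2610.40158 (2026).
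13. R. Bhatia, *Matrix Analysis* (Springer, 1997).
14. W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly **104**, 545 (1997).

## Appendix A: Proof for Theorem 1

Assume statement 2. By continuity it also holds for $A,B\ge0$ with $A+B>0$. We show that every low subspace is constant.

Fix $k<d$ with $g=\lambda_k-\lambda_{k+1}>0$, and put $\ell=\lambda_{k+1}+\dots+\lambda_d$. Let $W(\sigma)$ be the corresponding low subspace of $\sigma G(\sigma)$. It is continuous in $\sigma$, since its spectral projection is a fixed polynomial in $\sigma G(\sigma)$.

### 1. Weights of subspaces

For a subspace $W$ of dimension $d-k$, write $\sigma$ in blocks with respect to $W^\perp\oplus W$. Define the compression and the Schur complement
$$\sigma^W=\sigma_{11},\qquad \sigma_W=\sigma_{22}-\sigma_{21}\sigma_{11}^{-1}\sigma_{12}.$$
We extend $\sigma_W$ by zero to $\mathbb C^d$. Block inversion gives the following standard facts.

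- On $W$, the matrix $\sigma_W$ is the inverse of the compression of $\sigma^{-1}$. Hence it is continuous in $W$, and $\sigma_W\sigma^{-1}$ is the $\sigma$-orthogonal projection onto $W$. Also $0\le\sigma_W\le\sigma$.
- For $u=(u_1,u_2)\in W^\perp\oplus W$, the squared $\sigma$-distance from $u$ to $W$ is $u_1^\dagger(\sigma^W)^{-1}u_1$.
- Both $\sigma\mapsto\sigma_W$ and $\sigma\mapsto\sigma^W$ preserve order and are homogeneous of degree one. Neither increases $d_H$.

Define the weight
$$w(\sigma,W)=\operatorname{Tr}[\sigma_WG(\sigma)].$$
This is the trace of the $\sigma$-orthogonal compression of $\sigma G(\sigma)$ to $W$. Ky Fan's minimum principle [13] bounds the trace of an $m$-dimensional compression from below by the sum of the $m$ smallest eigenvalues. Together with $g>0$, it gives
$$w(\sigma,W)\ge\ell,\quad\text{with equality exactly when } W=W(\sigma). \tag{A1}$$
Adding a multiple of $\sigma_W$ to $\sigma$ adds the same multiple to its Schur complement. Therefore
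$$w\big(\sigma+(t-1)\sigma_W,\,W\big)=f_{\sigma_W,\,\sigma-\sigma_W}(t). \tag{A2}$$

### 2. A low subspace stays low when its prior grows

**Lemma 1.** *If $W=W(\sigma)$ and $t\ge K$, then $w(\sigma+(t-1)\sigma_W,W)=\ell$.*

*Proof.* The map
$$x\mapsto\sigma+(t-1)\sigma_{W(x)}$$
is continuous and sends the compact convex set $\{x:\sigma\le x\le t\sigma\}$ into itself. Let $x$ be a fixed point, given by Brouwer's theorem, and put $Y=W(x)$. Eq. (A2) and statement 2 give
$$w(\sigma,Y)\le w(x,Y)=\ell .$$
By Eq. (A1), $Y=W$. So $x=\sigma+(t-1)\sigma_W$ and $w(x,W)=\ell$. ∎

### 3. Comparing two matrices

**Lemma 2.** *Let $W=W(\sigma)$ and $\tau\in\mathbb P_d$. Suppose that $d_H(\sigma_W,\tau_W)\le\delta$ on $W$, and that $d_H(\sigma^W,\tau^W)\le\delta$. Then*
$$w(\tau,W)\le\ell+e^\delta-1 .$$

*Proof.* We first rewrite statement 2 as a two-point inequality. Suppose $x,z\in\mathbb P_d$ satisfy $mx<z<Mx$, with $m>0$ and $M/m\ge K$. Put $A'=z-mx$ and $B'=Mx-z$. Then
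$$A'+B'=(M-m)x,\qquad \tfrac Mm A'+B'=\tfrac{M-m}{m}\,z .$$
The inequality $f_{A',B'}(1)\le f_{A',B'}(M/m)$ reads
$$\operatorname{Tr}[zG(x)]-m\le M\big(1-m\operatorname{Tr}[xG(z)]\big),$$
that is,
$$\frac1M\operatorname{Tr}[zG(x)]+m\operatorname{Tr}[xG(z)]\le1+\frac mM . \tag{A3}$$

Now put $A=\sigma_W$, $B=\sigma-\sigma_W$ and $x_t=tA+B$. For $t\ge K$, Lemma 1 gives
$$\operatorname{Tr}[AG(x_t)]=\ell/t,\qquad \operatorname{Tr}[BG(x_t)]=1-\ell .$$
Fix $c>e^\delta$. Choose $a,b>0$ such that, on the respective subspaces,
$$a\,\sigma_W<\tau_W<ca\,\sigma_W,\qquad c^{-1}b\,\sigma^W<\tau^W<b\,\sigma^W .$$

A Hermitian block matrix is positive definite when its upper left block and its Schur complement are. We apply this three times.

- The matrix $\tau-aA$ has upper left block $\tau^W$ and Schur complement $\tau_W-a\sigma_W$, so it is positive definite. Hence $(a/t)x_t<\tau$ for large $t$.
- The matrix $bB-\tau$ has upper left block $b\sigma^W-\tau^W>0$. Adding a large multiple of $A$ makes it positive definite. Hence $\tau<bx_t$ for large $t$.
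- In the same way, $\tau>c^{-1}bB-DA$ for some constant $D>0$.

For large $t$ we may thus use Eq. (A3) with $x=x_t$, $z=\tau$, $m=a/t$ and $M=b$. The two terms on its left satisfy
$$\frac1b\operatorname{Tr}[\tau G(x_t)]\ge\frac{1-\ell}{c}-\frac{D\ell}{bt},\qquad \frac at\operatorname{Tr}[x_tG(\tau)]\ge a\operatorname{Tr}[AG(\tau)]\ge\frac{w(\tau,W)}{c}.$$
Letting $t\to\infty$ gives $1-\ell+w(\tau,W)\le c$. Finally, let $c\downarrow e^\delta$. ∎

### 4. Opening an angle

**Lemma 3.** *Let $W\ne W'$ be subspaces of dimension $d-k$, and let $\sigma\in\mathbb P_d$. There are $\tau\in\mathbb P_d$ and $s>0$ such that $\tau_Y=\sigma_Y$ and $\tau^Y=s^2\sigma^Y$ for both $Y=W$ and $Y=W'$, and such that $W'$ contains a nonzero vector that is $\tau$-orthogonal to $W$.*

*Proof.* Use principal vectors [13] for $W$ and $W'$ in the inner product $\langle\cdot,\cdot\rangle_\sigma$. They split $\mathbb C^d$ into the following $\sigma$-orthogonal pieces:

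- the intersection $W\cap W'$;
- the $\sigma$-orthogonal complement $Z$ of $W+W'$;
- at least one plane, the $j$th being spanned by unit vectors $u_j\in W$ and $u_j'\in W'$ with $\langle u_j,u_j'\rangle_\sigma=\cos\theta_j$ and $0<\theta_j\le\pi/2$.

Here $W$ is spanned by $W\cap W'$ and the $u_j$, while $W'$ is spanned by $W\cap W'$ and the $u_j'$.

Let $s=\max_j\sin\theta_j$. Define a new inner product $\langle\cdot,\cdot\rangle_\tau$ in which these pieces remain orthogonal. Leave it unchanged on $W\cap W'$, and multiply it by $s^{-2}$ on $Z$. In the $j$th plane, keep $u_j$ and $u_j'$ of unit length, and change their angle to $\theta_j'\in(0,\pi/2]$ with $\sin\theta_j'=s^{-1}\sin\theta_j$.

The inner products on $W$ and on $W'$ have not changed, so $\tau_Y=\sigma_Y$ for both subspaces. Next consider
$$v=y+z+\sum_j(a_ju_j+b_ju_j'),\qquad y\in W\cap W',\quad z\in Z .$$
Its squared $\sigma$-distance to $W$ is $\|z\|_\sigma^2+\sum_j|b_j|^2\sin^2\theta_j$. The same formula with $a_j$ in place of $b_j$ holds for $W'$. Passing to $\tau$ multiplies both by $s^{-2}$, so $\tau^Y=s^2\sigma^Y$.

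For an index $j$ attaining the maximum, $\theta_j'=\pi/2$. Then $u_j'$ is $\tau$-orthogonal to $W$. ∎

### 5. The low subspace is constant

Let $\sigma,\sigma'$ satisfy $e^{d_H(\sigma,\sigma')}-1<g$. Suppose that $W=W(\sigma)$ and $W'=W(\sigma')$ differ, and take $\tau$ from Lemma 3.

Lemma 2, applied to $\sigma$ with $\delta=0$, gives $w(\tau,W)\le\ell$. Hence $W=W(\tau)$. Applied to $\sigma'$ with $\delta=d_H(\sigma,\sigma')$, it gives
$$w(\tau,W')<\ell+g .$$

Now choose a $\tau$-orthonormal basis of $W'$ whose first vector is $\tau$-orthogonal to $W=W(\tau)$. This vector contributes at least $\lambda_k$ to $w(\tau,W')$. By Ky Fan's principle, the other $d-k-1$ vectors contribute at least $\ell-\lambda_{k+1}$. Thus $w(\tau,W')\ge\ell+g$, a contradiction.

So $W(\cdot)$ is locally constant, and hence constant on the connected set $\mathbb P_d$. This holds at every spectral gap. By Section II C, $G$ is triangular. ∎

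## Appendix B: Proof for Theorem 4

Let $G$ be the non-triangular quotient. Its dimension $d$ is at least two.

### 1. Reduction to three scalar equations

Let $M_1,M_2,M_3\in\mathbb P_d$ be linearly independent, with sum $I$. Let $q_y=k_y/n$ be three distinct positive rational numbers with sum one. Choose mutually orthogonal projectors $\Pi_y$ of ranks $k_y$ on $\mathbb C^n$. Define
$$\mathcal E[X]=\sum_y\operatorname{Tr}[\Pi_yX]\,\frac{M_y}{\operatorname{Tr}M_y}\qquad\text{or}\qquad \mathcal E[X]=\sum_y\operatorname{Tr}[M_yX]\,\frac{\Pi_y}{k_y}, \tag{B1}$$
according to whether $G$ is an output or an input quotient. Both are channels with positive definite Choi matrix.

**Lemma 4.** *With marginal $I/n$ on $\mathbb C^n$, the solutions of Eq. (3) correspond bijectively to the rays of positive vectors $c$ satisfying*
$$c_y\operatorname{Tr}\Big[M_y\,G\Big(\sum_zc_zM_z\Big)\Big]=q_y,\qquad y=1,2,3. \tag{B2}$$
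*Distinct rays give distinct bridges.*

*Proof.* In the output case, $\xi=N^{-1}/n$ is a combination of the $\Pi_y$. Write $\xi=\sum_yc_y(\operatorname{Tr}M_y)\Pi_y/k_y$. Then $\mathcal E[\xi]=\sum_yc_yM_y$, and the condition $\xi N=I/n$ is Eq. (B2).

In the input case, $\Xi=\sigma^{-1}/n$ is such a combination. Write $\Xi=\sum_yc_y\Pi_y$. Then $\mathcal E^\dagger[\Xi]=\sum_yc_yM_y$, and the condition $\Xi\sigma=I/n$ is again Eq. (B2).

Now substitute into Eq. (1). The map $\mathcal F^\dagger$ in the output case, and the map $\mathcal F$ in the input case, has the form
$$X\mapsto\sum_y\operatorname{Tr}[K_yX]\;Q\Pi_yQ^\dagger,\qquad K_y=\frac{c_y}{k_y}\,SM_yS^\dagger .$$
Here $(Q,S)=(U,\sqrt n\,\beta)$ in the first case and $(Q,S)=(V,\alpha^{-\dagger})$ in the second.

The $K_y$ are distinct. The joint eigenspaces of the values of this map are therefore the ranges of the $Q\Pi_yQ^\dagger$, and their distinct dimensions identify the labels $y$. So the bridge determines each $K_y$. The ratios of the determinants of the $K_y$ then determine the ray of $c$. ∎

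### 2. Choice of parameters

By Theorem 1, there are $A,B\in\mathbb P_d$ and $t_2\ge e^Rt_1$ such that $f=f_{A,B}$ satisfies $f(t_1)>f(t_2)$. After a small perturbation, $I$, $A$ and $B$ are linearly independent. Multiplying $A$ and $B$ by a common factor leaves $f$ unchanged, so we may also assume $A,B\le I/3$.

Choose a rational $r\ne1/2$ with $f(t_2)<r<f(t_1)$. Choose $t_0<t_1$ and $t_3>t_2$ with $f(t_0)<r<f(t_3)$. For $t>0$, $\eta\ge0$ and a matrix $I/3\le J\le I$, define
$$h_1(t,\eta)=t\operatorname{Tr}[A\,G(tA+B+\eta J)],\qquad h_3(t,\eta)=\eta\operatorname{Tr}[J\,G(tA+B+\eta J)].$$
By continuity there is $\eta_0>0$ such that, for all such $J$ and all $\eta\le\eta_0$,
$$h_1(t_0,\eta)<r,\quad h_1(t_1,\eta)>r,\quad h_1(t_2,\eta)<r,\quad h_1(t_3,\eta)>r. \tag{B3}$$

Choose a positive rational $\varepsilon<\eta_0/(t_3+1+\eta_0)$, small enough that
$$q=(r,\,1-r-\varepsilon,\,\varepsilon)$$
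has distinct positive entries. This fixes $n$. Since $tA+B\le(t+1)J$ and $\operatorname{Tr}[xG(x)]=1$, we have $h_3\ge\eta/(t+1+\eta)$. Consequently
$$h_3(t,\eta)>\varepsilon\qquad\text{whenever } t\le t_3\text{ and }\eta\ge\eta_0. \tag{B4}$$

### 3. Three bridges

Take $(M_1,M_2,M_3)=(A,B,J)$ with $J=I-A-B$. For $c=(t,1,\eta)$, Eq. (B2) is equivalent to $h_1=r$ and $h_3=\varepsilon$, because its three left sides sum to one.

The Poincaré–Miranda theorem [14] gives a common zero for two continuous functions on a rectangle, provided the first has opposite signs on the left and right edges and the second has opposite signs on the bottom and top edges. By Eqs. (B3) and (B4), and because $h_3(t,0)=0$, it applies to $h_1-r$ and $h_3-\varepsilon$ on each rectangle
$$[t_i,t_{i+1}]\times[0,\eta_0],\qquad i=0,1,2 .$$
The boundary signs are strict, so the three solutions are interior and distinct. By Lemma 4 they give three distinct bridges.

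The first solution has $c_1/c_2<t_1$, and the last has $c_1/c_2>t_2$. Their potentials on $\mathbb C^n$ are therefore at Hilbert distance greater than $\log(t_2/t_1)\ge R$. This proves part (a).

### 4. No stable choice

For $0<s\le1$, define two paths of channels $\mathcal E^\pm_s$ through Eq. (B1), using
$$\mathcal E^-_s:\quad M_1=sA+(1-s)B,\quad M_2=B,$$
$$\mathcal E^+_s:\quad M_1=A,\quad M_2=(1-s)A+sB .$$
In both cases $M_3=J=I-M_1-M_2$. The three matrices remain linearly independent, and $I/3\le J\le I$. The two paths meet at $s=1$.

Normalise each solution $c$ so that $\sum_yc_yM_y=tA+B+\eta J$. This assigns a number $t$ to every solution. Since $h_3=\varepsilon$, Eq. (B4) gives $\eta<\eta_0$ whenever $t\le t_3$.

- Along $\mathcal E_s^-$ we have $tA\le c_1M_1$, so $h_1\le r$. By Eq. (B3), $t\ne t_1$. Moreover, $t<s/(1-s)$ for $s<1$.
- Along $\mathcal E_s^+$ we have $tA\ge c_1M_1$, so $h_1\ge r$. By Eq. (B3), $t\ne t_2$. Moreover, $t>(1-s)/s$.

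Fix $s_0>0$ so small that all solutions for $\mathcal E^-_{s_0}$ have $t<t_1$, and all solutions for $\mathcal E^+_{s_0}$ have $t>t_2$.

On either path, the pairs $(s,\xi)$ with $s\in[s_0,1]$, $\operatorname{Tr}\xi=1$ and $\Phi(\xi)=\xi$ form a compact set. The map $(s,\xi)\mapsto(s,\mathcal F)$ is continuous, and it is injective by Lemma 4. It is therefore a homeomorphism onto its image. In particular, $t$ is a continuous function of the admitted pair $(s,\mathcal F)$.

Suppose an assignment $Z$ as in part (b) exists, and consider the sets
$$Z^\pm=\{(s,\mathcal F):\ s_0\le s\le1,\ \mathcal F\in Z(\mathcal E^\pm_s)\}.$$
Each is compact and has nonempty connected fibres over an interval, so each is connected.

On $Z^-$ the function $t$ never equals $t_1$, and it lies below $t_1$ at $s=s_0$. Hence $t<t_1$ throughout $Z^-$. In the same way, $t>t_2$ throughout $Z^+$. But the two sets have the same nonempty fibre at $s=1$, and $t_1<t_2$. This contradiction proves part (b). ∎
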